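# The Latent Dimension of Universal Set Networks: Janossy Pooling and Self-Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network on sets of $n$ points in $\mathbb R^d$ can approximate all continuous permutation-invariant functions only if its latent space is large enough. For sum pooling, the required dimension is of order $nd$. Wagstaff et al. asked how this changes if points may interact, as they do in Janossy pooling and in self-attention. We show that these two models behave in opposite ways. For every fixed $k$, and $d$ at most polynomial in $n$, $k$-ary Janossy pooling still requires dimension $\Theta(nd)$. A single layer of softmax self-attention is universal in the supremum norm at width $48d+17$, for every $n$, and width $d$ is necessary. The layer is built so that every input contains a token whose state determines the entire input to a prescribed accuracy.

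## 1 Introduction

Point clouds, molecules and samples are unordered, and a network that processes them should not depend on how their elements are listed. The simplest such network is Deep Sets [22],
$$
(x_1,\dots,x_n)\;\longmapsto\;\rho\Big(\sum_i\phi(x_i)\Big),\qquad \phi:\mathbb R^d\to\mathbb R^M .
$$
Its weakness is the latent dimension $M$. Wagstaff, Fuchs, Engelcke, Osborne and Posner [20] proved that, for $d=1$, uniform approximation of all continuous invariant functions requires $M\geq n$, however expressive the continuous maps $\phi$ and $\rho$ are.

A natural remedy is to let points interact before they are summed. Janossy pooling [15] sums a function of $k$ points over all $k$-tuples, and self-attention is often regarded as essentially the case $k=2$. For $k=n$, a single latent coordinate suffices. Wagstaff et al. left open which dimension is necessary for $1<k<n$. Syed, Nambiar and Siegel [19] recently obtained the first nontrivial lower bounds in this range. The best upper bound we know of, both for fixed $k$ and for one attention layer, is the bound $O(nd)$ inherited from Deep Sets.

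We determine the order of the required dimension in both cases. For Janossy pooling, our bounds match if $k$ is fixed and $d$ is at most polynomial in $n$. For attention, they match for all $n$ and $d$. Section 5 compares these results with earlier work.

### 1.1 An informal overview

**Janossy pooling.** We prove that $k$-ary pooling needs
$$
M\;\geq\;\frac{n}{2k}\quad\text{if } d=1,\qquad\qquad M\;\geq\;\frac{nd}{4k(k+1)}\quad\text{if } d\leq n .
$$
The hard inputs have repeated points. Half of the points move freely, and the others are stacked on a few fixed locations. The heights of the stacks act as an address, which tells the target function which coordinate of the free points to return. There are many addresses, but the latent vector is a polynomial of low degree in the heights. A small number of equations therefore makes two positions of the free points collide at all addresses at once.

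**Self-attention.** A continuous map into fewer than $nd$ dimensions cannot determine the input accurately. An attention layer, however, produces $n$ states, one for each token. We arrange that on every input *at least one* of them determines the input accurately. We call such a token a witness. Each token then reports a lower bound on the target function that is justified by its own state. The bound of a witness is nearly exact, so it suffices to take a soft maximum.

**Why a witness exists.** A list of integers fits into a single real number, so a token can record rounded versions of all points. Rounding fails if some point lies on a boundary between two rounding cells. Each token therefore chooses its own cell boundaries, in each of $3d+1$ independent channels. An input with $t$ distinct points has only $td$ degrees of freedom, and can spoil at most $td$ of these choices. Some token thus loses at most $d$ channels, and the remaining $2d+1$ identify the input.

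## 2 Preliminaries: Functions on multisets

Throughout, $n\geq2$ and $\Omega:=[0,1]^d$. An **input** is a tuple $X=(x_1,\dots,x_n)\in\Omega^n$, and its entries are **tokens**. For a function $g$ on $\Omega$, we write $g(X):=(g(x_1),\dots,g(x_n))$. Tuples of points, or of real numbers, are compared by
$$
\operatorname{dist}(X,X')\;:=\;\min_{\sigma\in S_n}\max_{i\leq n}\|x_i-x'_{\sigma(i)}\| .
$$
This makes the orbit space $\Omega^n/S_n$ a compact metric space, whose elements are multisets. Continuous permutation-invariant functions on $\Omega^n$ correspond to continuous functions on the orbit space. A class of models is **universal** if it approximates every such real-valued function arbitrarily well in the supremum norm. All components of a model may depend on the target and on the accuracy.

Besides the Tietze extension theorem, the main results use two known facts.

**Fact 1** (Borsuk–Ulam [13]). *Let $S$ be the unit sphere of a norm on $\mathbb R^D$, and let $g:S\to\mathbb R^N$ be continuous. If $N<D$, then $g(u)=g(-u)$ for some $u\in S$.*

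**Fact 2** (Amir et al. [3]). *There is a continuous map $\phi:\Omega\to\mathbb R^{2nd+1}$ such that $X\mapsto\sum_i\phi(x_i)$ is injective on $\Omega^n/S_n$.*

Since the orbit space is compact, the map in Fact 2 is a homeomorphism onto its image. By the Tietze theorem, every continuous invariant function is hence a Deep Sets model of latent dimension $2nd+1$.

## 3 Janossy pooling: A linear lower bound

### 3.1 Dimension theorem

Let $1\leq k\leq n$. A **$k$-ary Janossy model** of latent dimension $M$ is a function $\rho\circ\Phi$, where
$$
\Phi(X)\;=\;\sum_{i_1,\dots,i_k\text{ distinct}}\phi(x_{i_1},\dots,x_{i_k}),
$$
and $\phi:\Omega^k\to\mathbb R^M$ and $\rho:\mathbb R^M\to\mathbb R$ are continuous. Let $M_k(n,d)$ be the smallest $M$ for which these models are universal.

**Theorem 3** (Latent dimension of Janossy pooling). *Let $1\leq m<n$ and $t\geq1$ be integers, and set*
$$
D:=\min\Big\{(n-m)d,\ \binom{m+t}{t}\Big\}.
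$$
*There is a continuous invariant function $f:\Omega^n\to[-1,1]$ such that every $k$-ary Janossy model with*
$$
\binom{k-1+t}{t}\,M\;<\;D
$$
*satisfies $\|f-\rho\circ\Phi\|_{\sup}\geq1$.*

*Proof.* See Appendix B. ∎

Below this dimension, no model approximates $f$ better than the constant $0$ does.

**Corollary 4.** *If $t\geq 1$ is an integer and $d\leq n^{t-1}$, then*
$$
\frac{nd}{2^t\,k(k+1)\cdots(k+t-1)}\;\leq\;M_k(n,d)\;\leq\;2nd+1 .
$$

*Proof.* Choose $m=\lfloor n/2\rfloor$. Then $(n-m)d\geq nd/2$, and
$$
\binom{m+t}{t}\;\geq\;\frac{(n/2)^t}{t!}\;\geq\;\frac{nd}{2^t\,t!},\qquad\quad\binom{k-1+t}{t}=\frac{k(k+1)\cdots(k+t-1)}{t!}.
$$
Theorem 3 gives the lower bound. For the upper bound, let $\phi$ depend only on its first argument, and use Fact 2. ∎

In particular, for scalar tokens, a latent dimension bounded independently of $n$ is possible only if $k$ is at least a constant fraction of $n$.

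**Remark 5.** The proof uses inputs with repeated points, but the conclusion also holds for sets of distinct points. These are dense in $\Omega^n$, and the error is continuous, so its supremum is unchanged.

### 3.2 Repeated pooling

Instead of raising $k$, one may pool several times and return each result to the tokens. The general form of such a model is
$$
P_l=\sum_j\phi_l(x_j,P_1,\dots,P_{l-1})\in\mathbb R^{N_l}\quad(l=1,\dots,L),\qquad\text{with output }\rho(P_1,\dots,P_L),\tag{1}
$$
for continuous maps $\phi_l$ and $\rho$. This does not change the order of the total dimension either.

**Proposition 6.** *There is a continuous invariant $f:\Omega^n\to[-1,1]$ on which every model (1) with $N_1+\dots+N_L<\frac12\lfloor n/2\rfloor d$ has error at least $1$.*

*Proof.* See Appendix B. ∎

For example, a linear attention layer whose feature maps and values have total dimension at most $w$ each communicates through at most $w(w+1)$ sums. A universal network of $L$ such layers thus has $w$ at least of order $\sqrt{nd/L}$.

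## 4 Self-attention: Width independent of the set size

### 4.1 Approximation theorem

An **attention layer** of width $w$ consists of a continuous embedding $E:\Omega\to\mathbb R^w$ and $H$ heads of dimension $r$, where $Hr\leq w$. Head $h$ has matrices $Q_h,K_h,V_h\in\mathbb R^{r\times w}$ and $O_h\in\mathbb R^{w\times r}$. The **state** of token $i$ is
$$
z_i(X)\;=\;E(x_i)+\sum_{h\leq H}O_h\,\frac{\sum_j\exp\langle Q_hE(x_i),K_hE(x_j)\rangle\;V_hE(x_j)}{\sum_j\exp\langle Q_hE(x_i),K_hE(x_j)\rangle}.
$$
There are no positional encodings and no additional tokens. A **one-layer attention network** is a function
$$
X\;\longmapsto\;\rho\Big(\sum_i\psi(z_i(X))\Big),\qquad\psi:\mathbb R^w\to\mathbb R\text{ and }\rho:\mathbb R\to\mathbb R\text{ continuous}.\tag{2}
$$
Note that it pools only a single number.

**Theorem 7** (Width of self-attention). *For all $n\geq2$ and $d\geq1$, one-layer attention networks of width $48d+17$, with $12d+4$ heads of dimension $2$, are universal. Networks of width less than $d$ are not universal.*

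*Proof.* See Appendix D. ∎

**Corollary 8.** *Universality persists if $E$, $\psi$ and $\rho$ are ReLU networks whose hidden layers have width at most $49d+17$.*

*Proof.* A continuous map $\mathbb R^a\to\mathbb R^b$ is, on any compact set, a uniform limit of ReLU networks of hidden width $a+b$ [7]. Approximate $E$ on $\Omega$, and $\psi$ and $\rho$ on compact neighborhoods of the arguments they receive. The compositions (2) then converge uniformly, by uniform continuity. ∎

**Remark 9.** Suppose we omit the softmax denominators and pool the states $z_i$ directly. The result is a binary Janossy model of latent dimension $w$, which needs $w\geq nd/24$ whenever $d\leq n$. The gap between the two theorems is therefore due to the nonlinear operations between the sum over $j$ and the sum over $i$.

### 4.2 Witness tokens

**Definition 10.** Token $i$ is a **$\delta$-witness** of $X$ if, for all $X'\in\Omega^n$ and $i'\leq n$,
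$$
z_{i'}(X')=z_i(X)\quad\Longrightarrow\quad\operatorname{dist}(X,X')<\delta .
$$

**Theorem 11** (Existence of witnesses). *For all $n$, $d$ and $\delta>0$, there is an attention layer of width $48d+17$, with $12d+4$ heads of dimension $2$, for which every input has a $\delta$-witness.*

*Proof.* See Appendix C. ∎

This layer depends on the target function only through $\delta$. We construct it from three lemmas, all proved in Appendix C. The first replaces points by scalar features, of which any $d$ may be lost.

**Lemma 12** (Features). *There are polynomials $\ell_1,\dots,\ell_{3d+1}$ on $\mathbb R^d$ with the following property. If $X,X'\in\Omega^n$ satisfy $\operatorname{dist}(\ell_a(X),\ell_a(X'))=0$ for at least $2d+1$ indices $a$, then $\operatorname{dist}(X,X')=0$.*

### 4.3 Rounding with attention

A **channel** is a pair $(s,\theta)$ of continuous functions on $\Omega$ with $|\theta|<\frac12$. We call $s$ its feature and $\theta$ its threshold, and set
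$$
p\;:=\;\cos(\pi s).
$$
A token $x$ rounds the feature of a token $y$ as follows:

- If $p(y)>\theta(x)$, it rounds $s(y)$ to the nearest even integer.
- If $p(y)<\theta(x)$, it rounds $s(y)$ to the nearest odd integer.

Since $|\theta|<\frac12$, the rounding error is less than $\frac23$ in both cases. Each token thus tiles the line periodically with intervals, whose endpoints depend on that token. The **margin**
$$
\mu(x,X)\;:=\;\min_j|p(x_j)-\theta(x)|
$$
is positive precisely if $x$ can round all tokens of $X$.

**Lemma 13** (Thresholds). *Let $s_1,\dots,s_{3d+1}$ be polynomials on $\mathbb R^d$. There are thresholds $\theta_1,\dots,\theta_{3d+1}$ and a number $\eta>0$ such that every input has a token whose margin is at least $\eta$ in at least $2d+1$ of the channels $(s_a,\theta_a)$.*

It remains to implement a channel. Let $\chi_+:\mathbb R\to\mathbb R$ be a continuous function that equals $(n+1)^m$ on $[m-\frac23,m+\frac23]$ for every even integer $m$. These intervals are disjoint, so such a function exists. Define $\chi_-$ in the same way for odd $m$, and set $v_\pm:=\chi_\pm\circ s$. For $\lambda>0$, consider the following four heads, where $x$ is the querying token and $y$ the token attended to.

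| Head | Logit | Value |
|---|---|---|
| near | $\lambda\big(2\theta(x)p(y)-p(y)^2\big)$ | $\big(p(y),\,p(y)^2\big)$ |
| above | $-e^{\lambda\theta(x)}\,e^{-\lambda p(y)}$ | $\big(p(y),\,v_+(y)\big)$ |
| below | $-e^{-\lambda\theta(x)}\,e^{\lambda p(y)}$ | $\big(p(y),\,v_-(y)\big)$ |
| mean | $0$ | $p(y)$ |

Each logit is an inner product, of dimension at most two, of a function of $x$ and a function of $y$. The output of a head is the softmax average of its values.

**Lemma 14** (Rounding). *For every channel and every $\eta>0$, the following holds for all sufficiently large $\lambda$. Suppose that $\mu(x_i,X)\geq\eta$, that $\theta(x_i)=\theta(x'_{i'})$, and that the four heads have the same outputs at token $i$ of $X$ as at token $i'$ of $X'$. Then*
$$
\operatorname{dist}(s(X),s(X'))\leq\tfrac43 .
$$

No margin is assumed for $X'$. The first head certifies it, so that a token which cannot round does not imitate one which can.

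## 5 Related work and further references

**In learning on sets.** Deep Sets is due to Zaheer et al. [22], Janossy pooling to Murphy et al. [15], and the Set Transformer to Lee et al. [12]. Wagstaff et al. [20] prove $M_1(n,1)=n$. Syed, Nambiar and Siegel [19] treat $d>1$, and give the first lower bounds for $k>1$. The latter grow with both $n$ and $d$ but are, to our knowledge, sublinear. Both papers use the Borsuk–Ulam theorem, and we follow them in that. We claim no novelty for the case $k=1$ of Theorem 3. What yields the linear bound for $k>1$ is the use of multiplicities as addresses. Zweig and Bruna [23] separate unary from binary pooling for networks with analytic activations. Their result concerns a particular target rather than universality.

**In the approximation theory of transformers.** Yun et al. [21] prove universality in $L^p$, $p<\infty$, with small width and large depth. Kajitsuka and Sato [10] reduce the number of attention layers to one. Both construct "contextual mappings", in which token states identify inputs on a finite grid. Definition 10 is a relative of that notion which applies to all inputs. In $L^p$ one may discard the inputs near cell boundaries, and these are the inputs that make uniform approximation difficult.

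Uniform universality is known for one attention layer whose width grows with $n$ [2], and Fact 2 makes that width $O(nd)$. It is also known for width independent of $n$ and unbounded depth [6]. Theorem 7 bounds the width and the number of attention layers simultaneously. Kolmogorov's superposition theorem has been applied to transformers on ordered sequences [8, 9]. The lower bounds of Sanford, Hsu and Telgarsky [17] account for numerical precision, which we do not restrict.

**In dimension theory and communication.** The use of several grids, only some of which a given point can spoil, goes back to Kolmogorov [11] and Ostrand [16]. That $2d+1$ suitable scalar features determine a measure is the dual form of their theorems; see Sternfeld [18]. Lemma 12 is a finite version of this fact with redundancy. Sorted linear features of multisets are studied in [4], and the parameter count in Appendix A is of the kind used in [3, 5]. What we add is that the tokens themselves select the grids, so that the supply of grids grows with the degrees of freedom of the input. Proposition 6 is a continuous fooling-set argument, in the tradition of Mount and Reiter [14] and Abelson [1].

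## 6 Open problems

**Janossy pooling.** We have not determined the dependence on $k$ when $k$ grows. For $d=1$, the dimension lies between $n/(2k)$ and $n$. Our bounds also do not match if $d$ is superpolynomial in $n$.

**Self-attention.** Theorem 7 is a statement about width. Its proof uses large weights and compactness arguments, and gives no useful bound on the precision or on the depth of the tokenwise networks. The trade-off between these resources and the width remains to be found. We also do not know whether a single head of dimension independent of $n$ suffices, or whether equivariant maps can be approximated with a width and a number of attention layers that are both independent of $n$ and of the accuracy.

# Appendix

## A Background: General position

Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $2n-1$. Let $U_t\subset\mathbb R^{td}$ be the open set of $t$-tuples of distinct points of $\mathbb R^d$. For $t\leq2n$ and $(y_1,\dots,y_t)\in U_t$,
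$$
\text{the functionals } q\mapsto q(y_1),\ \dots,\ q\mapsto q(y_t)\text{ on }\mathcal P\text{ are linearly independent.}\tag{3}
$$
Indeed, $\prod_{j\neq i}\langle\,\cdot-y_j,\;y_i-y_j\rangle$ belongs to $\mathcal P$, and is nonzero at $y_i$ but zero at the other points.

**Lemma 15.** *Let $U\subset\mathbb R^D$ be open, and let $A:U\to\mathbb R^{c\times N}$ and $b:U\to\mathbb R^c$ be smooth. If $A(y)$ has rank $c>D$ for all $y\in U$, then*
$$
\{\xi\in\mathbb R^N\mid A(y)\xi=b(y)\text{ for some }y\in U\}
$$
*is a Lebesgue null set.*

*Proof.* The map $(y,\xi)\mapsto A(y)\xi-b(y)$ is a submersion. Its zero set is hence a smooth manifold of dimension $D+N-c<N$. The set in question is the image of this manifold under the smooth projection to $\mathbb R^N$, and is therefore null. ∎

## B Proofs I: Lower bounds for pooling

*Proof of Theorem 3.*

$1^\circ$ *The inputs.* Choose $n-m$ pairwise disjoint closed cubes in $\Omega$, and distinct points $y_0,\dots,y_t\in\Omega$ outside them. Identify the product of the cubes affinely with $[-1,1]^{(n-m)d}$. Let $S$ be the unit sphere of the maximum norm on $\mathbb R^D$. After padding with zeros, each $u\in S$ specifies one point in each cube. We call these the free points.

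For a vector $c=(c_0,\dots,c_t)$ of nonnegative integers with sum $m$, let $X(u,c)$ consist of the free points and of $c_l$ copies of $y_l$ for each $l$. There are $\binom{m+t}{t}\geq D$ such vectors. Select distinct ones $c^1,\dots,c^D$.

$2^\circ$ *The target.* The map $(u,a)\mapsto X(u,c^a)$ is a continuous injection of the compact space $S\times\{1,\dots,D\}$ into the orbit space. By the Tietze theorem, there is a continuous invariant $f:\Omega^n\to[-1,1]$ with
$$
f(X(u,c^a))=u_a\qquad\text{for all }u\in S\text{ and }a\leq D .
$$

$3^\circ$ *The latent vector is a polynomial in $c$.* Group the index tuples in $\Phi(X(u,c))$ by their pattern. The pattern records, for each of the $k$ arguments of $\phi$, which free point or which $y_l$ it receives. If a pattern uses $y_l$ exactly $\beta_l$ times, the number of tuples with that pattern is
$$
\prod_{l=0}^{t}c_l(c_l-1)\cdots(c_l-\beta_l+1).
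$$
This is a polynomial in $c$ of degree $\sum_l\beta_l$. The formula is also correct, with value zero, if $c_l<\beta_l$ for some $l$.

Patterns with $\sum_l\beta_l=k$ contain no free point, so their total contribution $\Phi_0(c)$ does not depend on $u$. All other patterns have degree at most $k-1$. Substituting $c_0=m-c_1-\dots-c_t$ gives
$$
\Phi(X(u,c))\;=\;\Phi_0(c)+\sum_{\alpha_1+\dots+\alpha_t\leq k-1}g_\alpha(u)\,c_1^{\alpha_1}\cdots c_t^{\alpha_t},
$$
with continuous maps $g_\alpha:S\to\mathbb R^M$. There are $\binom{k-1+t}{t}$ of these maps.

$4^\circ$ *A collision.* Together, the maps $g_\alpha$ have fewer than $D$ coordinates. By Fact 1, some $u\in S$ satisfies $g_\alpha(u)=g_\alpha(-u)$ for all $\alpha$. Hence $\Phi(X(u,c))=\Phi(X(-u,c))$ for every $c$. Choose $a$ with $|u_a|=1$. On $X(u,c^a)$ and $X(-u,c^a)$, the model takes a single value, whereas $f$ takes the values $1$ and $-1$. ∎

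*Proof of Proposition 6.* Let $D:=\lfloor n/2\rfloor d$, and let $S$ be the Euclidean unit sphere in $\mathbb R^D$. Place the tokens in $n$ disjoint cubes, and divide them into two groups of size $\lfloor n/2\rfloor$. If one token is left over, keep it fixed and assign it to the second group. As above, $u,u'\in S$ specify positions of the first and second group, and hence an input $X(u,u')$. By the Tietze theorem, we can choose $f$ with $f(X(u,u'))=\langle u,u'\rangle$.

Let $A_l(u)$ and $B_l(u)$ be the contributions of the two groups to $P_l$ on the input $X(u,u)$. These maps are continuous, and have $2\sum_lN_l<D$ coordinates in total. By Fact 1, some $u$ satisfies $A_l(u)=A_l(-u)$ and $B_l(u)=B_l(-u)$ for all $l$. In particular, $X(u,u)$ and $X(-u,-u)$ produce the same vectors $P_1,\dots,P_L$.

We claim that $X(u,-u)$ produces them too. If that is true of the first $l-1$ vectors, then the $l$th vector for $X(u,-u)$ is $A_l(u)+B_l(-u)=A_l(u)+B_l(u)$, and the claim follows by induction. The model hence agrees on $X(u,u)$ and $X(u,-u)$, where $f$ is $1$ and $-1$. ∎

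## C Proofs II: Witness tokens

### C.1 Features and thresholds

*Proof of Lemma 12.* We show that almost every element of $\mathcal P^{3d+1}$ has the property. Suppose $(\ell_a)$ fails it, for inputs $X,X'$ and a set $J$ of $2d+1$ indices. After cancelling common points,
$$
\sum_i\delta_{x_i}-\sum_i\delta_{x'_i}\;=\;\sum_{j=1}^tm_j\delta_{y_j},
$$
where $2\leq t\leq2n$, the points $y_j$ are distinct, and all $m_j\neq0$.

For $a\in J$, the image of this signed measure under $\ell_a$ is zero. Each $y_j$ therefore shares its value of $\ell_a$ with another of the points. The level sets of $\ell_a$ thus partition $\{1,\dots,t\}$ into at most $t/2$ blocks.

Now fix $t$, the set $J$, and one such partition for each $a\in J$. Requiring $\ell_a$ to be constant on each block amounts to at least $t/2$ equations $\ell_a(y_j)=\ell_a(y_{j'})$, one for each element $j$ of a block other than its first element $j'$. By (3), these linear equations in the coefficients of $\ell_a$ are independent for every $y\in U_t$. Equations for different $a$ involve different coefficients. In total, there are at least
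$$
(2d+1)\,t/2\;>\;td\;=\;\dim U_t
$$
independent equations. By Lemma 15, the tuples $(\ell_a)$ that satisfy them for some $y\in U_t$ form a null set. There are finitely many choices of $t$, $J$ and the partitions. ∎

*Proof of Lemma 13.* The functions $p_a=\cos(\pi s_a)$ are smooth on $\mathbb R^d$. Given $(\theta_a)\in\mathcal P^{3d+1}$ and $y\in U_t$ with $t\leq n$, call a pair $(i,a)$ *blocked* if $\theta_a(y_i)=p_a(y_j)$ for some $j\leq t$.

$1^\circ$ *Few pairs are blocked.* Fix $t$, a set of $td+1$ pairs $(i,a)$, and an index $j(i,a)$ for each of them. The equations
$$
\theta_a(y_i)=p_a(y_{j(i,a)})
$$
are affine in the coefficients of $(\theta_a)$. By (3), their linear parts are independent for every $y\in U_t$. By Lemma 15, the tuples $(\theta_a)$ that solve them for some $y\in U_t$ form a null set.

There are finitely many such systems. The tuples that satisfy $|\theta_a|<\frac12$ on $\Omega$ for all $a$ form a nonempty open set. We can hence choose thresholds for which, for every $t\leq n$ and every $y\in U_t$, at most $td$ pairs are blocked.

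$2^\circ$ *Some token keeps $2d+1$ channels.* Let $y_1,\dots,y_t$ be the distinct points of an input $X$. By $1^\circ$, one of them is blocked in at most $d$ channels. Its margin is positive in the remaining channels, of which there are at least $2d+1$.

$3^\circ$ *The margin is uniform.* Write $\mu_a$ for the margin in channel $a$. The function
$$
X\;\longmapsto\;\max_{i\leq n}\ \max_{|J|=2d+1}\ \min_{a\in J}\ \mu_a(x_i,X)
$$
is continuous on the compact set $\Omega^n$, and positive by $2^\circ$. Let $\eta$ be its minimum. ∎

### C.2 The four heads

*Proof of Lemma 14.* Write $\theta$ for the common value $\theta(x_i)=\theta(x'_{i'})$, and mark quantities belonging to $X'$ by a prime. The symbol $o(1)$ denotes terms that tend to zero as $\lambda\to\infty$, uniformly over all $X,X',i,i'$ that satisfy the hypotheses. Note that $p$ and $v_\pm$ are bounded and do not depend on $\lambda$.

$1^\circ$ *Both inputs have a margin.* Let $b_j:=(p(x_j)-\theta)^2$ and $b_*:=\min_jb_j$. The weights $\alpha_j$ of the head "near" are proportional to $e^{-\lambda b_j}$. Its output, together with $\theta$, determines $\bar b:=\sum_j\alpha_jb_j$, so $\bar b=\bar b'$. Since $\alpha_j\leq e^{-\lambda(b_j-b_*)}$,
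$$
0\;\leq\;\bar b-b_*\;\leq\;\sum_j(b_j-b_*)e^{-\lambda(b_j-b_*)}\;\leq\;\frac n\lambda .
$$
The same holds for $X'$, and hence $b'_*\geq\bar b-n/\lambda\geq\eta^2-n/\lambda$. For $\lambda\geq2n/\eta^2$, both margins are at least $\eta/2$.

The rounded values $r_j$ of $s(x_j)$ and $r'_j$ of $s(x'_j)$ are therefore defined. Set
$$
I_+:=\{j\mid p(x_j)>\theta\},\qquad I_-:=\{j\mid p(x_j)<\theta\}.
$$

$2^\circ$ *The heads "above" and "below" average over $I_\pm$.* The unnormalized weight of token $j$ in the head "above" is $\exp(-e^{\lambda(\theta-p(x_j))})$. By $1^\circ$, it is $1-o(1)$ on $I_+$ and $o(1)$ on $I_-$. For the head "below", the roles are reversed. Denote the outputs of the two heads by $(T_\pm,C_\pm)$. Whenever $I_\pm$ is nonempty,
$$
T_\pm=\frac1{|I_\pm|}\sum_{j\in I_\pm}p(x_j)+o(1),\qquad C_\pm=\frac1{|I_\pm|}\sum_{j\in I_\pm}(n+1)^{r_j}+o(1).\tag{4}
$$
If $I_+$ is nonempty, then $T_+>\theta+\eta/4$ for large $\lambda$. If it is empty, $T_+$ is a convex combination of numbers below $\theta$, so $T_+<\theta$. The same holds for $X'$, which has the same output. Thus $I_+$ is empty if and only if $I'_+$ is. By the symmetric argument, $I_-$ is empty if and only if $I'_-$ is, and $T_-<\theta-\eta/4$ if they are nonempty.

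$3^\circ$ *The classes have equal sizes.* If $I_+$ or $I_-$ is empty, this follows from $2^\circ$. Otherwise, let $\gamma:=|I_+|/n$, and let $T$ be the output of the head "mean". By (4),
$$
T-T_-\;=\;\gamma\,(T_+-T_-)+o(1),
$$
and the same equation holds with $\gamma'$ in place of $\gamma$. Since $T_+-T_->\eta/2$, we obtain $\gamma-\gamma'=o(1)$. Both numbers are multiples of $1/n$, so they are equal for large $\lambda$. Hence $|I_\pm|=|I'_\pm|$.

$4^\circ$ *The rounded values agree.* By (4) and $3^\circ$,
$$
\sum_{j\in I_\pm}(n+1)^{r_j}\;=\;\sum_{j\in I'_\pm}(n+1)^{r'_j}+o(1).
$$
Since $s$ is bounded, these sums range over a finite set that does not depend on $\lambda$. For large $\lambda$, they are therefore equal. Every integer occurs at most $n$ times among the $r_j$, so the multiplicities are the digits of these sums in base $n+1$. It follows that $(r_j)$ and $(r'_j)$ agree up to a permutation. Each rounding error is less than $\frac23$, and so $\operatorname{dist}(s(X),s(X'))\leq\frac43$. ∎

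### C.3 Assembling the layer

*Proof of Theorem 11.*

$1^\circ$ *Choice of parameters.* Take $\ell_1,\dots,\ell_{3d+1}$ from Lemma 12. On the compact set of pairs with $\operatorname{dist}(X,X')\geq\delta$, the continuous function
$$
\min_{|J|=2d+1}\ \max_{a\in J}\ \operatorname{dist}(\ell_a(X),\ell_a(X'))
$$
is positive. There is hence a $\tau>0$ such that
$$
\operatorname{dist}(\ell_a(X),\ell_a(X'))<\tau\ \text{ for }2d+1\text{ indices }a\quad\Longrightarrow\quad\operatorname{dist}(X,X')<\delta.\tag{5}
$$
Set $s_a:=2\ell_a/\tau$. Next, choose thresholds $\theta_a$ and a margin $\eta$ by Lemma 13. Finally, choose $\lambda$ so large that Lemma 14 applies to all $3d+1$ channels.

$2^\circ$ *The layer.* For each channel, the embedding $E$ has the nine coordinates
$$
\theta,\quad p,\quad p^2,\quad e^{\lambda\theta},\quad e^{-\lambda\theta},\quad e^{\lambda p},\quad e^{-\lambda p},\quad v_+,\quad v_-,
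$$
and seven coordinates equal to zero. One further coordinate, shared by all channels, is the constant $1$. The width is $16(3d+1)+1=48d+17$.

All queries, keys and values of the $4(3d+1)$ heads are linear functions of $E$, padded with zeros to dimension $2$ where necessary. The matrices $O_h$ write the seven outputs of each channel into its seven zero coordinates. The state $z_i(X)$ thus contains every threshold $\theta_a(x_i)$ and the output of every head at token $i$.

$3^\circ$ *The witness.* Given $X$, let $i$ be the token provided by Lemma 13, and suppose $z_{i'}(X')=z_i(X)$. Lemma 14 applies to each channel in which token $i$ has margin at least $\eta$, and shows
$$
\operatorname{dist}(\ell_a(X),\ell_a(X'))\;\leq\;\frac\tau2\cdot\frac43\;<\;\tau .
$$
There are at least $2d+1$ such channels, so $\operatorname{dist}(X,X')<\delta$ by (5). ∎

## D Proofs III: The approximation theorem

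*Proof of Theorem 7.* Let $f$ be continuous and invariant, and let $\varepsilon>0$. Choose $\delta>0$ such that $\operatorname{dist}(X,X')<\delta$ implies $|f(X)-f(X')|\leq\varepsilon/2$. Use the layer given by Theorem 11 for this $\delta$.

$1^\circ$ *Each token reports a lower bound.* For $R>0$, define an $R$-Lipschitz function on $\mathbb R^w$ by
$$
g_R(z)\;:=\;\min_{X'\in\Omega^n,\ i'\leq n}\big\{f(X')+R\,\|z-z_{i'}(X')\|\big\},
$$
and set $G_R(X):=\max_ig_R(z_i(X))$. Choosing $(X',i')=(X,i)$ in the minimum shows that $G_R\leq f$.

$2^\circ$ *The report of a witness is accurate.* Fix $X$ and a $\delta$-witness $i$. The compact set
$$
\{z_{i'}(X')\mid i'\leq n,\ \operatorname{dist}(X,X')\geq\delta\}
$$
does not contain $z_i(X)$. For large $R$, the corresponding terms in the minimum that defines $g_R(z_i(X))$ therefore exceed $f(X)$. All other terms are at least $f(X)-\varepsilon/2$. Hence $G_R(X)>f(X)-\varepsilon$ for large $R$.

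The sets $\{G_R>f-\varepsilon\}$ are open, increase with $R$, and cover the compact space $\Omega^n$. One of them is thus all of $\Omega^n$. For this $R$,
$$
f-\varepsilon\;<\;G_R\;\leq\;f .
$$

$3^\circ$ *Pooling.* Let $\beta:=\varepsilon^{-1}\log n$ and $\psi:=\exp(\beta g_R)$. The sums $\sum_i\psi(z_i(X))$ lie in a compact subset of $(0,\infty)$. Choose a continuous $\rho$ that equals $\beta^{-1}\log$ on this set. Then
$$
G_R(X)\;\leq\;\rho\Big(\sum_i\psi(z_i(X))\Big)\;\leq\;G_R(X)+\varepsilon ,
$$
so the network is within $\varepsilon$ of $f$ everywhere. That proves universality.

$4^\circ$ *Width $d$ is necessary.* Let $f(X):=\max_{i,j}\|x_i-x_j\|_\infty$, and suppose $w<d$. Apply Fact 1 to $E$ on the boundary of the cube $\Omega$. It yields boundary points $x$ and $x^*$ that are opposite with respect to the center and satisfy $E(x)=E(x^*)$. The network then takes the same value on $(x,x,\dots,x)$ and $(x^*,x,\dots,x)$. The values of $f$ on these inputs are $0$ and $1$, so the error is at least $\frac12$. ∎
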